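\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}

\begin{document}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newproof{pf}{Proof}

\begin{frontmatter}

\title{The number of stages needed for estimating a product of means with cost, uniformly over conjugate priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fixed prior and vanishing costs, two stages are known to be first order optimal for estimating a product of $n$ means. We determine how many stages keep the Bayes risk within a constant factor of the best sequential risk for all independent conjugate priors and all costs, the constant depending only on $n$ and the family. For Poisson, binomial or negative binomial populations the answer is exactly $n+1$. With $n$ stages a power of the cost can be lost, even when the costs are equal. For normal populations the answer is one, and for gamma or hyperbolic secant populations with equal costs it is two. We also construct an exponential family with bounded support for which no finite number of stages suffices, even for a single mean.
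\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $P_1,\dots,P_n$ be independent populations from one parameter exponential families, and let an observation from $P_i$ cost $c_i>0$. The product of the means is to be estimated under squared error loss. Allocation for this problem goes back to \cite{berry}, \cite{shapiro} and \cite{page}, and \cite{rekab} gave a two stage scheme for a fixed total sample size. \cite{btt12} treated the Bayes problem with costs. They showed that a two stage design is first order optimal when the priors are fixed and the costs tend to zero at comparable rates. For Bernoulli populations, \cite{btt15} obtained a nearly second order design with three stages. In such asymptotic results the prior, or the true parameter, is held fixed. \cite{hardwick} computed optimal few stage designs for two Bernoulli populations and found that asymptotic analyses need not describe them well. We ask how far the optimality of a few stages can be made uniform in the prior and the costs.

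Observations $x_{i1},x_{i2},\dots$ from $P_i$ are independent given $\theta_i$, with density $e^{\theta_ix-\psi_i(\theta_i)}$ relative to a base measure. The $\theta_i$ are independent, with conjugate priors
\[
\pi_i(\theta)\propto e^{r_i(\mu_i\theta-\psi_i(\theta))},\qquad \theta\in\Omega_i ,
\]
where $r_i>0$ and $\mu_i$ is in the range of $\psi_i'$. Here $\Omega_i$ is the whole natural parameter space, assumed open. \cite{btt12} take a bounded interval, but the linear posterior mean on which they rely is in general lost when the prior is truncated. Put $\xi_i=\psi_i'(\theta_i)$. As in their paper, we require $E\xi_i^2<\infty$ and $E\psi_i''(\theta_i)<\infty$.

A \emph{$K$ stage design} chooses at each of $K$ stages a number of new observations, possibly zero, from every population. The choice may depend on the earlier stages and on an independent randomization. The design then reports an estimate $t$. If $m_i$ observations are taken from $P_i$ in all, its risk is
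\[
E\Big[\Big(t-\prod_i\xi_i\Big)^2+\sum_ic_im_i\Big].
\]
Let $R_K$ be the infimum of this risk over $K$ stage designs, and $R^*$ the infimum with no limit on the number of stages. The first order risk of \cite{btt12} is
\[
L=2\sum_i\sqrt{c_i}\,E\sqrt{V_i},\qquad V_i=\psi_i''(\theta_i)\prod_{j\ne i}\xi_j^2 .
\]
We say that \emph{$K$ stages suffice} for given families if $R_K/R^*$ is bounded over all the above priors and all costs. When the $n$ populations come from one family, we prove that the least sufficient $K$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Family & Costs & Least $K$\\
\hline
normal & equal or arbitrary & $1$\\
gamma, hyperbolic secant & equal & $2$\\
Poisson, binomial, negative binomial & equal or arbitrary & $n+1$\\
the family of Theorem \ref{never} ($n=1$) & arbitrary & none\\
\hline
\end{tabular}
\end{center}
The third line comes with an example in which $n+1$ stages achieve $(1+o(1))L$, while every design with $n$ stages exceeds $L$ by a power of $1/c$. The priors in the example depend on the common cost $c$, so it does not contradict \cite{btt12}.

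The worst case of $R_K/R^*$ is the analogue of the adaptivity gap with limited rounds, studied for stochastic covering problems by \cite{agarwal} and \cite{ghuge}. From that work we borrow the device of bounding each stage by the value of the problem that remains. We know of no earlier determination of the number of stages for the present problem.

\section{The Bayes risk}

Until Section \ref{sec:never}, each population belongs to one of the six families of \cite{morris82}. These have $\psi''=q(\xi)$ with $q(x)=q_0+q_1x+q_2x^2$, and we take them in the following standard forms, with $\sigma^2$, $\nu$ and $N$ known.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
normal & $\sigma^2$ & Poisson & $x$\\
gamma & $x^2/\nu$ & binomial & $x-x^2/N$\\
hyperbolic secant & $\nu+x^2/\nu$ & negative binomial & $x+x^2/\nu$
\end{tabular}
\end{center}
The three families on the right are called \emph{discrete}.

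We omit the index when discussing one population, and call $(r,\mu)$ its \emph{state}. The moment conditions amount to $r>q_2$. An observation $x$ changes $r$ to $r+1$ and $r\mu$ to $r\mu+x$. By \cite{diaconis} and \cite{morris83},
\begin{equation}\label{mom}
E\xi=\mu,\qquad v:=\operatorname{Var}\xi=\frac{Eq(\xi)}{r}=\frac{q(\mu)}{r-q_2},\qquad w:=E\xi^2=\mu^2+v .
\end{equation}
Write $\mu(m)$, $v(m)$, $w(m)$ for these quantities after $m$ observations. Then $w(m)$ and $(r+m)v(m)$ are the martingales obtained by conditioning $\xi^2$ and $q(\xi)$ on the data. In the binomial case $\xi/N$ is Beta$(a,b)$, with $a=r\mu$ and $b=r(N-\mu)$. Writing $s=a+b$,
\begin{equation}\label{beta}
v=\frac{N^2ab}{s^2(s+1)},\qquad w=\frac{N^2a(a+1)}{s(s+1)} .
\end{equation}

Under any design the populations remain independent a posteriori. In terms of the current states, the posterior variance of the product is $\prod_jw_j-\prod_j\mu_j^2$. Since $\mu_j^2\le w_j$,
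\begin{equation}\label{sand}
\max_iY_i\le\prod_jw_j-\prod_j\mu_j^2\le\sum_iY_i,\qquad Y_i=v_i\prod_{j\ne i}w_j .
\end{equation}
The quantity $Y_i$ is the least posterior loss in the following \emph{problem $i$}: estimate $\xi_i$ with loss $(t-\xi_i)^2\prod_{j\neq i}\xi_j^2$, the costs being unchanged. By (\ref{sand}), the optimal sequential risk in problem $i$ is at most $R^*$.

For nonrandom sample sizes, $EY_i=EV_i/(r_i+m_i)$. Suppose that all costs equal $c$, and let $U_i$ be the current posterior mean of $V_i$. A last stage with $\lceil\sqrt{U_i/c}\,\rceil$ observations from each $P_i$, as in \cite{btt12}, then has conditional expected cost and loss at most
\begin{equation}\label{last}
nc+2\sqrt c\sum_i\sqrt{U_i}.
\end{equation}

\section{Lower bound for the sequential Bayes risk}

Let $y$ be either $v$ or $w$. We call a state \emph{settled for $y$} in the following cases.
\begin{itemize}
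\item Normal: always.
\item Gamma and hyperbolic secant: $r\ge q_2+1$.
\item Poisson: $r\mu\ge1$.
\item Negative binomial: $r\mu\ge1$ and $r\ge q_2+1$.
\item Binomial: $a\ge1$ if $y=w$, and $\min(a,b)\ge1$ if $y=v$.
\end{itemize}
A settled state stays settled under further sampling. In this section and the next, $C$, $\gamma$ and $\eta$ are positive constants depending only on an upper bound for the coefficients $q_2$ of the populations.

\begin{lem}\label{spread}
There is $\gamma\in(0,1]$ such that $E\sqrt Z\ge\gamma\sqrt{EZ}$ for $Z=\xi^2$ in every state settled for $w$, and for $Z=q(\xi)$ in every state settled for $v$.
\end{lem}

\begin{pf}
In a settled state, $r-q_2\ge r/C$. Moreover $r-q_2\ge1$ if $q_2>0$, and $\mu/r\le\mu^2$ if $q_1\ne0$. Hence (\ref{mom}) gives
\[
w\le C(\mu^2+q_0/r).
\]
As $E|\xi|\ge|\mu|$, the first assertion follows when $q_0=0$.

If $q_0>0$, then $\psi''\ge q_0$. The prior density vanishes at the ends of $\Omega$ and satisfies $\pi'=-r(\xi-\mu)\pi$. So $rE|\xi-\mu|=2\pi(\theta_0)$, where $\theta_0$ is the mode. Integrating $\pi(\theta)\le\pi(\theta_0)e^{-rq_0(\theta-\theta_0)^2/2}$ gives $\pi(\theta_0)\ge\sqrt{rq_0/7}$. Therefore $E|\xi|\ge\frac12E|\xi-\mu|\ge\sqrt{q_0/(7r)}$, and the first assertion follows again.

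For the second assertion we use H\"older's inequality in the form
\begin{equation}\label{holder}
E\sqrt Z\ge(EZ)^{3/2}(EZ^2)^{-1/2}.
\end{equation}
Outside the binomial case, $q(\xi)$ is the sum of the nonnegative terms $q_0$, $q_1\xi$ and $q_2\xi^2$. One of them carries a third of the expectation, so it is enough to treat each separately. The first is constant and the third has just been treated. If $q_1\neq0$, the second is covered by (\ref{holder}) and $w\le C\mu^2$. In the binomial case the beta moments give $Eq(\xi)^2/(Eq(\xi))^2\le(a+1)(b+1)/(ab)\le4$, and (\ref{holder}) applies. \qed
\end{pf}

For an integer $T\ge0$, let $A(T)$ be the event that $T$ further observations do \emph{not} turn an unsettled state into a settled one. It is the whole space if the state is already settled for $y$. Put
\[
\bar y(T)=E[y(T);A(T)],\qquad \eta=\gamma^2/4 .
\]

\begin{lem}\label{floor}
In every state and for every $T$,
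\[
\Pr\Big\{\min_{0\le m\le T}y(m)\ge\eta\,\bar y(T)\Big\}\ge\eta .
\]
\end{lem}

\begin{pf}
Suppose first that the state is settled. Take $Z$ as in Lemma \ref{spread}, let $Z_m=E[Z\mid x_1,\dots,x_m]$, and let $\tau$ be the first $m$ with $Z_m<\eta EZ$. The Jensen and Cauchy--Schwarz inequalities give
\[
\gamma\sqrt{EZ}\le E[\sqrt Z;\tau\le T]+E[\sqrt Z;\tau>T]\le\sqrt{\eta EZ}+\sqrt{EZ\,\Pr(\tau>T)} .
\]
Thus $\Pr(\tau>T)\ge\eta$. This is the assertion, because $w(m)=Z_m$ and $\bar w(T)=EZ$ in one case, while $v(m)\ge Z_m/(r+T)$ and $\bar v(T)=EZ/(r+T)$ in the other.

Now let the state be unsettled. The case $T=0$ is trivial, so let $T\ge1$. Then $r+T>q_2+1$, and $A(T)$ is empty for the gamma and hyperbolic secant families.

For the Poisson and negative binomial families, and for the binomial with $y=w$, the event $A(T)$ forces $x_1=\dots=x_T=0$. By (\ref{mom}) and (\ref{beta}), this sample gives $y(T)$ the smallest value that any $y(m)$ with $m\le T$ can take. So $\min_m y(m)\ge\bar y(T)$ surely.

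There remains the binomial with $y=v$, where by symmetry we may assume $a\le b$. Put $h=N^2/((s+NT)(s+NT+1))$. Both beta parameters stay at least $a$, so (\ref{beta}) gives $v(m)\ge ah/2$ for $m\le T$. On $A(T)$ the observations are all $0$ or all $N$. In the first case $v(T)\le ah$. The second case has probability at most $a/(a+b)$, and then $v(T)\le bh$. Hence $\bar v(T)\le2ah\le4\min_mv(m)$. \qed
\end{pf}

Fix $i$, and set $y_i=v_i$ and $y_j=w_j$ for $j\ne i$. For $B>0$ define
\[
T_j(B)=\lfloor B/c_j\rfloor,\qquad g(B)=\prod_j\bar y_j(T_j(B)).
\]
We have $g(B)\le Y_i$, with equality for $B<\min_jc_j$. So there is a smallest $B\in\{2^k:k\in\mathbb Z\}$ with $g(B)\le B$. We call it the \emph{budget} of the current states.

\begin{thm}\label{lower}
If the budget is $B$, then every sequential design for problem $i$ has risk at least $\eta^{2n}B/2$.
\end{thm}

\begin{pf}
Put $B'=B/2$, so that $g(B')>B'$. By Lemma \ref{floor} and independence, there is an event of probability at least $\eta^n$ on which
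\[
\prod_jy_j(m_j)\ge\eta^nB'\quad\text{whenever } m_j\le T_j(B')\text{ for all }j .
\]
On this event, a design either takes $m_j>T_j(B')$ for some $j$ and pays more than $B'$, or ends with posterior loss at least $\eta^nB'$. \qed
\end{pf}

\section{The $d+1$ stage procedure}

Let $d$ be the number of populations that are not normal. For problem $i$ we repeat the following stage.
\begin{description}
\item[Sampling] Compute the budget $B$ of the current states, and take $T_j(B)$ new observations from each $P_j$.
\item[Stopping] If no $P_j$ has become newly settled for $y_j$, stop and report the posterior mean of $\xi_i$. Otherwise start another stage.
\end{description}
Every stage but the last settles a new population, so there are at most $d+1$ stages.

For the product, run the $n$ procedures side by side on the same sequences $x_{j1},x_{j2},\dots$, each looking only at the observations that it has requested. At each stage, observe every sequence as far as the longest request. Finally report the posterior mean of the product given all the data.

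\begin{thm}\label{upper}
Let each population belong to one of the six families, and let $d$ of them be non-normal. For all conjugate priors with $r_j>q_2$ and all costs,
\[
R_{d+1}\le2n(n+1)(d+1)\eta^{-2n}R^*\le C^nR^* .
\]
If the costs are equal and no population is discrete, then also $R_2\le C^nR^*$.
\end{thm}

\begin{pf}
Fix any sequential design and estimate for problem $i$, and let $\rho(\theta)$ be its risk given $\theta=(\theta_1,\dots,\theta_n)$. Suppose that our procedure for problem $i$ reaches stage $k$, with past $\mathcal F$ and budget $B_k$. The fixed design, run on fresh observations, has risk $E[\rho(\theta)\mid\mathcal F]$ under the current states. By Theorem \ref{lower},
\[
B_k\le2\eta^{-2n}E[\rho(\theta)\mid\mathcal F].
\]
The stage costs at most $nB_k$. By independence, the conditional expectation of the loss incurred by stopping at its end is
\[
E\Big[\prod_jy_j(T_j(B_k));\ \bigcap_jA_j(T_j(B_k))\ \Big|\ \mathcal F\Big]=g(B_k)\le B_k .
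\]
Each stage therefore contributes at most $2(n+1)\eta^{-2n}E\rho(\theta)$ to the risk. Taking the infimum over the fixed design, we find that procedure $i$ has risk at most $2(n+1)(d+1)\eta^{-2n}R^*$.

The combined design costs at most the sum of the $n$ costs. The estimate of procedure $i$ is a function of the combined data, so the final value of $EY_i$ is at most the expected loss of that procedure. The first assertion now follows from (\ref{sand}).

With equal costs, the numbers $T_j(B)$ in a stage are all equal. If they are zero in the first stage, the procedure stops. Otherwise every population that is not discrete is settled after the first stage. Without discrete populations, the second stage is then the last. \qed
\end{pf}

The next result shows that the exponential dependence on $n$ cannot be removed from Theorem \ref{upper}, and that its second assertion needs two stages.

\begin{prop}\label{one}
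Let the costs be equal and the populations come from one family. The supremum of $R_1/R^*$ is at least $n^{-1}(\pi/2)^{(n-1)/2}$ for a normal family, and is infinite for a gamma or hyperbolic secant family.
\end{prop}

\begin{pf}
Fix the priors. By (\ref{sand}),
\[
R_1\ge\inf_{m\ge0}\Big\{\frac{EV_1}{r_1+m}+cm\Big\}\ge2\sqrt{cEV_1}-cr_1 .
\]
Apply (\ref{last}) after $k$ observations from each population, and let first $c\to0$ and then $k\to\infty$. Since $U_i\to V_i$ in $L^1$, we get $\limsup_{c\to0}R_2/L\le1$. The supremum is thus at least $\sqrt{EV_1}/\sum_iE\sqrt{V_i}$.

For identical centred normal priors this is the stated value. In the other two cases let $r_1\downarrow q_2$, with $\mu_1=1$ for the gamma and $\mu_1=0$ for the hyperbolic secant. Then $EV_1\to\infty$ by (\ref{mom}). On the other hand $E|\xi_1|$ equals $1$ or $2\pi_1(0)/r_1$ respectively, as in Lemma \ref{spread}, and stays bounded. So does every $E\sqrt{V_i}$. \qed
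\end{pf}

\section{Lower bound for designs with $d$ stages}

In the following example each discrete mean is negligible outside a rare event. Sampling $P_{k+1}$ on a useful scale becomes affordable only after $P_k$ has produced a nonzero observation. One more stage is then needed to adjust the last sample size.

\begin{thm}\label{chain}
Let $P_1,\dots,P_d$ be discrete, with $d\ge1$, and let the other populations be normal. There are $\kappa>0$, a sequence of common costs $c\to0$, and conjugate priors depending on $c$, for which
\[
R_{d+1}\le(1+o(1))L,\qquad R_d\ge\kappa\,c^{-1/(10(d^2+2d+2))}\,L .
\]
\end{thm}

\begin{pf}
Constants may depend on $n$ and the families, and $\kappa>0$ may change from line to line. Let $\varepsilon\to0$ with $1/\varepsilon$ an integer, and put $\alpha=\varepsilon^5$. For $j\le d$ take
\[
r_j=\alpha^{-j},\qquad \mu_j=a_j/r_j,\qquad a_1=\dots=a_{d-1}=\alpha,\qquad a_d=\varepsilon .
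\]
For $j>d$ take $\mu_j=1$ and $r_j=1/\varepsilon$. Set
\[
D=\prod_{j\le d}r_j^{-2},\qquad M=\alpha^{d-1}D,\qquad c=\alpha^{d+2}D=\varepsilon^{5(d^2+2d+2)} .
\]
Then $cr_j=\alpha^{3-j}M$ for $j\le d$, and $cr_d=\varepsilon^{10}D$.

\emph{The value of $L$.} For $j\le d$, the prior is given by one of the following laws: $r_j\xi_j$ is Gamma$(a_j,1)$, or $\xi_j/N$ is Beta$(a_j,r_jN-a_j)$, or $\xi_j/(\nu+\xi_j)$ is Beta$(a_j,r_j\nu+1)$. In each case, the explicit densities and (\ref{mom}) give
\begin{equation}\label{smallmom}
E\sqrt{\xi_j}\sim\sqrt\pi\,a_jr_j^{-1/2},\qquad Eq(\xi_j)\sim a_j/r_j,\qquad E\xi_j^2\sim a_j/r_j^2 .
\end{equation}
Also, the density of $r_j\xi_j$ is asymptotic to $a_jz^{-1}e^{-z}$, uniformly on $[1,2]$. Since $|\sqrt{q(x)}-\sqrt x|\le\sqrt{|q_2|}\,x$, we have $E\sqrt{q(\xi_j)}\sim E\sqrt{\xi_j}$.

The $j$th term of $L$ is therefore asymptotic to $2\sqrt{\pi cr_j}\prod_k\mu_k$ for $j\le d$, and is $O(\sqrt c\prod_k\mu_k)$ for $j>d$. The term $j=d$ dominates, and
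\begin{equation}\label{Lval}
L\sim2\sqrt\pi\,\varepsilon^6M .
\end{equation}

\emph{A design with $d+1$ stages.} Put $\beta=\varepsilon^{-3}$ and $\ell=1+\log(1+\beta)$. At stage $k\le d$, take $\beta r_k$ observations from $P_k$, and stop if they are all zero. If stage $d+1$ is reached, use the last stage leading to (\ref{last}).

Let $A_k$ be the event that one of these $\beta r_k$ observations is nonzero, and let $A=\bigcap_{k\le d}A_k$. After $m$ zeros, the next observation has mean $a_k/(r_k+m)$. Summing over $m$ gives $\Pr(A_k)\le a_k\ell$. So the expected cost of stage $k\le d$ is at most
\[
(\alpha\ell)^{k-1}\beta cr_k=\ell^{k-1}\varepsilon^7M .
\]
After $\beta r_k$ zeros we have $w_k=O(a_k/(\beta r_k)^2)$. The posterior variance is at most $\prod_jw_j$, so by (\ref{smallmom}) the expected loss from stopping at stage $k$ is $O(\varepsilon M\beta^{-2})=O(\varepsilon^7M)$. These contributions are $o(L)$, and so is $nc$.

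For $j\ne d$ we have $EV_j=O(\alpha r_d\,\varepsilon M)$, and hence
\[
\sqrt c\,E[\sqrt{U_j};A]\le\sqrt{c\,EV_j\Pr(A)}=O\big(\varepsilon^6M\sqrt{\alpha\ell^d}\big)=o(L).
\]
It remains to treat $j=d$. Let primes denote posterior quantities after the $\beta r_k$ observations from $P_k$. Since $Ev_k'=O(a_k/(\beta r_k^2))$, we get for $k\le d$
\[
E[\sqrt{w_k'};A_k]\le\mu_k+\sqrt{Ev_k'\,\Pr(A_k)}=(1+o(1))\mu_k .
\]
Let $u'$ be the posterior mean of $q(\xi_d)$. Then
\[
\sqrt{u'}\le\sqrt{\mu_d'}+\sqrt{|q_2|w_d'},\qquad \sqrt{\mu_d'}\le E[\sqrt{\xi_d}\mid\text{data}]+(v_d')^{1/4}.
\]
H\"older's inequality gives
\[
E[(v_d')^{1/4};A_d]\le(Ev_d')^{1/4}\Pr(A_d)^{3/4}=o(\varepsilon r_d^{-1/2}).
\]
Thus $E[\sqrt{u'};A_d]\le(1+o(1))E\sqrt{\xi_d}$. Multiplying over the populations, we obtain $2\sqrt c\,E[\sqrt{U_d};A]\le(1+o(1))L$. This proves the first assertion.

\emph{Designs with $d$ stages.} By (\ref{Lval}), it is enough to show that every such design has risk $R\ge\kappa\varepsilon^{11/2}M$. We may assume that $R\le\varepsilon^{11/2}M$.

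For $j\le d$, let $H_j$ be the event that the first $r_j$ observations of $P_j$ are zero. Then $\Pr(H_j)\ge1-a_j$. Put
\[
G_j=H_j\cap\{1\le r_j\xi_j\le2\}\quad(j<d),\qquad G_j=\{\xi_j\ge1\}\quad(j>d).
\]
Given $r_j\xi_j=z\in[1,2]$, the probability of $H_j$ tends uniformly to $e^{-z}$. So $\Pr(G_j)\ge\kappa\alpha$ for $j<d$, while $\Pr(G_j)=1/2$ for $j>d$. The events
\[
W_s=\bigcap_{j<s}G_j\ \cap\bigcap_{s\le j\le d}H_j\ \cap\ \bigcap_{j>d}G_j,\qquad s=1,\dots,d,
\]
decrease with $s$ and satisfy $\Pr(W_s)\ge\kappa\alpha^{s-1}$.

Let $m^{(s)}$ be the vector of cumulative sample sizes after stage $s$. Let $\tilde m^{(s)}$ be the value it would have if all observations of $P_s,\dots,P_d$ were replaced by zeros. This depends only on the other populations and the randomization. For $s<d$ define
\[
F_s=\{\tilde m_j^{(s)}\le r_j\text{ for all }s<j\le d\}.
\]
We claim that
\begin{equation}\label{agree}
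m^{(s)}=\tilde m^{(s)}\quad\text{on } W_s\cap F_1\cap\dots\cap F_{s-1}.
\end{equation}
This is clear for $s=1$. If it holds for $s-1$, then on the event in (\ref{agree}) we have $m_j^{(s-1)}\le r_j$ for $s\le j\le d$. All observations seen from these populations before stage $s$ are then zeros, which gives the claim for $s$.

For $s<d$ let $J_s=F_1\cap\dots\cap F_{s-1}\cap F_s^c$. This event does not depend on $P_s,\dots,P_d$, so $\Pr(J_s\mid W_d)=\Pr(J_s\mid W_s)$. On $J_s\cap W_s$ the design pays more than $cr_{s+1}=\alpha^{2-s}M$, by (\ref{agree}). Therefore
\[
\Pr(J_s\mid W_d)\le\frac{\varepsilon^{11/2}M}{\alpha^{2-s}M\cdot\kappa\alpha^{s-1}}=O(\varepsilon^{1/2}).
\]
It follows that $W=W_d\cap F_1\cap\dots\cap F_{d-1}$ has probability at least $\kappa\alpha^{d-1}$.

Condition on $H_d$, on the randomization, and on the parameters and complete sequences of all populations other than $P_d$. On $W$ the final sample sizes are then fixed, by (\ref{agree}), and $\prod_{j\ne d}\xi_j^2\ge Dr_d^2$. Population $P_d$ is in the state $(2r_d,\varepsilon/(2r_d))$, in which $Eq(\xi_d)\ge\kappa\varepsilon/r_d$. The estimate uses at most $m_d$ further observations from it. So the conditional risk on $W$ is at least
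\[
\frac{\kappa\varepsilon Dr_d}{2r_d+m_d}+cm_d\ \ge\ 2\sqrt{\kappa\varepsilon D\,cr_d}-2cr_d\ =\ \big(2\sqrt\kappa\,\varepsilon^{11/2}-2\varepsilon^{10}\big)D .
\]
Multiplying by $\Pr(W)$ completes the proof. \qed
\end{pf}

Theorems \ref{upper} and \ref{chain} and Proposition \ref{one} give the following.

\begin{cor}
For $d$ discrete and $n-d$ normal populations, the least sufficient number of stages is $d+1$, whether the costs are arbitrary or restricted to be equal. For $n$ populations from one gamma or hyperbolic secant family with equal costs, it is $2$.
\end{cor}

\section{A family for which no number of stages suffices}\label{sec:never}

Theorem \ref{upper} does not extend to all exponential families. We take $n=1$ and begin with families on three points. The upper bound below uses a square root stopping boundary, as in \cite{schwarz}. The recursion in the lower bound is the one familiar from batched bandits; see \cite{perchet} and \cite{gao}.

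\begin{prop}\label{three}
Consider the family generated by counting measure on $\{-1,1,\Delta\}$, with $r=1$, $\mu=0$ and $c=1$. For each fixed $K$ there is $\kappa_K>0$ such that, as $\Delta\to\infty$,
\[
R^*=O(\Delta^{1/5}\log\Delta),\qquad R_K\ge\kappa_K\,\Delta^{1/(5-2^{2-K})} .
\]
\end{prop}

\begin{pf}
Put $Z(\theta)=2\cosh\theta+e^{\Delta\theta}$. The prior density lies between two absolute multiples of $1/Z$. In particular $\Pr(\theta>-x)=O(x+1/\Delta)$ for $x\ge0$. The value $\Delta$ has probability $p=e^{\Delta\theta}/Z$, and $|\xi-p\Delta|\le1$.

\emph{Upper bound.} Let $\lambda=\log\Delta$, $T=\lceil\Delta^{2/5}\rceil$ and $S_m=\sum_{j\le m}\min(x_j,1)$. Observe one value at a time. If $\Delta$ appears, take $\lceil\Delta\rceil$ new observations and report their average. Otherwise stop and report $0$ at the first $m\ge1$ for which $S_m\le-\lambda\sqrt m$ or $m=T$.

The increments of $S_m$ are signs, with mean between $\tanh\theta$ and $\tanh\theta+2p$. Put $\theta_0=-2\lambda/\Delta$, so that $p\le\Delta^{-2}$ for $\theta\le\theta_0$. If $100\lambda^2\le m\le T$ and $\theta\le-5\lambda/\sqrt m$, the mean is at most $-2\lambda/\sqrt m$. Hoeffding's inequality then gives $\Pr_\theta(S_m>-\lambda\sqrt m)\le e^{-\lambda^2/2}$. Hence $\Pr(S_m>-\lambda\sqrt m)=O(\lambda/\sqrt m)$ for all $1\le m\le T$, and the first phase has expected length $O(\lambda\sqrt T)$.

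The value $\Delta$ appears with probability at most $\Pr(\theta>\theta_0)+T\Delta^{-2}=O(\lambda/\Delta)$. The further cost and expected loss are then $O(\Delta)$, which contributes $O(\lambda)$.

Reporting $0$ loses at most $2+2p^2\Delta^2$, and this is at most $4$ if $\theta\le\theta_0$. If $\theta>\theta_0$, Hoeffding's inequality bounds the probability of crossing the boundary by $Te^{-(\lambda-1)^2/2}=o(\Delta^{-2})$. The remaining loss, from stopping at $T$, is at most
\[
2+2\Delta^2E[p^2(1-p)^T;\theta>\theta_0].
\]
Here $p\ge1/3$ for $\theta>0$, and $e^{\Delta\theta}/4\le p\le e^{\Delta\theta}$ for $\theta_0<\theta\le0$. Substituting $z=e^{\Delta\theta}$ bounds the last display by a multiple of
\[
1+\Delta^2(2/3)^T+\Delta\int_0^\infty ze^{-Tz/4}\,dz=O(\Delta/T^2).
\]
The total risk is $O(\lambda\sqrt T+\Delta/T^2)$, as required.

\emph{Lower bound.} Constants may now depend on $K$. Take a $K$ stage design, and let $R$ be the larger of $1$ and its risk. We may assume $R\le\Delta^{1/3}$.

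Let $\Pr_*$ be the law under which the observations are independent fair signs. For a sequence of $T$ signs with sum $S$, the likelihood ratio of $\theta$ against $\Pr_*$ is $e^{\theta S}(Z/2)^{-T}$. Suppose that $1\le T\le\Delta$, $|S|\le\sqrt{8KT}$ and $-2\le\theta\sqrt T\le-1$. Then $Z/2\le\exp(2/T+e^{-\sqrt\Delta})$, so the ratio is bounded below by a positive constant. This range of $\theta$ has prior mass at least a multiple of $T^{-1/2}$. By Chebyshev's inequality, every event $F$ determined by the first $T$ observations and the randomization satisfies
\begin{equation}\label{change}
\Pr(F)\ge\kappa_0T^{-1/2}\Big({\Pr}_*(F)-\frac1{8K}\Big)
\end{equation}
for a constant $\kappa_0>0$.

Put $\Lambda=\max(16,8K/\kappa_0)$, $T_0=1$ and $T_s=\lceil\Lambda R\sqrt{T_{s-1}}\,\rceil$. By induction,
\begin{equation}\label{rec}
T_s\le(2\Lambda R)^{2-2^{1-s}}=O(\Delta^{2/3}).
\end{equation}
Let $m^{(s)}$ be the sample size after stage $s$, with $m^{(0)}=0$. The event $F_s=\{m^{(s-1)}\le T_{s-1},\ m^{(s)}>T_s\}$ is determined by the first $T_{s-1}$ observations and the randomization. Markov's inequality gives $\Pr(F_s)\le R/T_s$, so (\ref{change}) gives $\Pr_*(F_s)\le1/(4K)$. With $T=T_K$, it follows that $\Pr_*(m^{(K)}\le T)\ge3/4$.

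Consider the two intervals of $\theta$ on which $Te^{\Delta\theta}$ lies in $[1,2]$ and in $[4,8]$. Each has prior mass at least a multiple of $1/\Delta$. On both, $T|\theta|=o(1)$ and $Z\le3$, and the likelihood ratio of every sequence of $T$ signs is bounded below by a positive constant. On the first interval $\xi\le\Delta/T+1$, and on the second $\xi\ge4\Delta/(3T)-1$. For large $\Delta$, any estimate thus errs by at least $\Delta/(8T)$ throughout one of the two intervals. Integrating over the sign sequences with $m^{(K)}\le T$ shows that $R$ is at least a positive multiple of $\Delta^{-1}(\Delta/T)^2$. By (\ref{rec}), $R^{5-2^{2-K}}$ is at least a positive multiple of $\Delta$. \qed
\end{pf}

The exponent in the lower bound exceeds $1/5$ for every $K$. We now place all these examples inside one family.

\begin{thm}\label{never}
There is an exponential family with countable support in $[0,1]$, and a sequence of conjugate priors with $r=1$ and costs $c_k\to0$, along which $R_K/R^*\to\infty$ for every fixed $K$. Here $n=1$.
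\end{thm}

\begin{pf}
Let $\Delta_k=k+1$ and $b_k=1-1/k$. Choose $z_k$ and $e_k>0$ such that
\[
I_k=z_k+e_k\{-1,1,\Delta_k\}\subset(b_k,b_{k+1}).
\]
Give each $x\in I_k$ the mass $h(x)=e^{-\tau_k(x-b_k)}$, where $\tau_k$ is chosen below. Put $c_k=e_k^2$, $\delta_k=c_k^3$ and $Z_k(\theta)=\sum_{x\in I_k}h(x)e^{\theta x}$.

Consider first the family generated by $h$ on $I_k$ alone, with prior $(1,z_k)$ and cost $c_k$. This is the problem of Proposition \ref{three}, with natural parameter $e_k(\theta-\tau_k)$ and all risks multiplied by $c_k$. Its prior gives mass at least $1-\delta_k$ to an interval $J_k=[\tau_k-l_k,\tau_k+l_k]$, where $l_k$ does not depend on $\tau_k$.

We choose the $\tau_k$ successively so that
\begin{equation}\label{sep}
Z_j(\theta)\le2^{-j}\delta_kZ_k(\theta)\qquad(j\ne k,\ \theta\in J_k).
\end{equation}
To see that this is possible, fix $\tau_1,\dots,\tau_{k-1}$ and let $\tau_k\to\infty$. Then $Z_k\to0$ uniformly on $J_1,\dots,J_{k-1}$. On $J_k$ we have $Z_k\ge e^{\tau_kb_k-l_k}$, whereas $Z_j=O(e^{\tau_k\max I_j})$ with $\max I_j<b_k$ for $j<k$. By (\ref{sep}), $h$ has finite total mass, and so generates a family with $\Omega=\mathbb R$.

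Give this full family the prior $(1,z_k)$ and the cost $c_k$. For $\theta\in J_k$ we have $\Pr_\theta(I_k)\ge1-\delta_k$, and the law conditioned on $I_k$ is the three point law. So the two means differ by at most $\delta_k$ on $J_k$. The full prior has density proportional to $\Pr_\theta(I_k)$ times the three point prior. Hence the two priors are within $2\delta_k$ in total variation, and the joint laws of $\theta$ and the first $\lfloor1/c_k\rfloor$ observations are within $O(\delta_k/c_k)$.

In both problems we may restrict estimates to $[0,1]$. Modify any design so that it stops and reports $0$ instead of starting a stage that would take it beyond $1/c_k$ observations. This adds no stages and at most doubles the risk. A modified design has cost plus loss at most $2$. It can be run in either problem, if a three point design is made to stop on seeing a value outside $I_k$. Its two risks then differ by $O(\delta_k/c_k)=o(c_k)$.

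Proposition \ref{three} now gives, for the full family,
\[
R^*=O(c_k\Delta_k^{1/5}\log\Delta_k),\qquad R_K\ge\tfrac12\kappa_Kc_k\Delta_k^{1/(5-2^{2-K})}-o(c_k),
\]
and the theorem follows. \qed
\end{pf}

\section{Conclusion}

With equal costs, the two stage optimality of \cite{btt12} has a version that is uniform over conjugate priors, up to a constant factor, for normal, gamma and hyperbolic secant populations. For $n$ Poisson, binomial or negative binomial populations such a version needs exactly $n+1$ stages, and for general exponential families no number of stages gives it. We have not determined the best constant in Theorem \ref{upper}. For gamma and hyperbolic secant populations with unequal costs, we have shown only that the least sufficient number of stages lies between $2$ and $n+1$.

\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2019)]{agarwal}
Agarwal, A., Assadi, S., Khanna, S., 2019. Stochastic submodular cover with limited adaptivity. Proc. 30th ACM-SIAM Symposium on Discrete Algorithms, 323--342.

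\bibitem[Benkamra et al.(2012)]{btt12}
Benkamra, Z., Terbeche, M., Tlemcani, M., 2012. Two stage design for estimating the product of means with cost in the case of the exponential family. arXiv:1202.5325.

\bibitem[Benkamra et al.(2015)]{btt15}
Benkamra, Z., Terbeche, M., Tlemcani, M., 2015. Nearly second order three-stage design for estimating a product of several Bernoulli proportions. J. Statist. Plann. Inference 167, 90--101.

\bibitem[Berry(1974)]{berry}
Berry, D. A., 1974. Optimal sampling schemes for estimating system reliability by testing components, I: fixed sample sizes. J. Amer. Statist. Assoc. 69, 485--491.

\bibitem[Diaconis and Ylvisaker(1979)]{diaconis}
Diaconis, P., Ylvisaker, D., 1979. Conjugate priors for exponential families. Ann. Statist. 7, 269--281.

\bibitem[Gao et al.(2019)]{gao}
Gao, Z., Han, Y., Ren, Z., Zhou, Z., 2019. Batched multi-armed bandits problem. Advances in Neural Information Processing Systems 32.

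\bibitem[Ghuge et al.(2021)]{ghuge}
Ghuge, R., Gupta, A., Nagarajan, V., 2021. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115.

\bibitem[Hardwick and Stout(2002)]{hardwick}
Hardwick, J., Stout, Q. F., 2002. Optimal few-stage designs. J. Statist. Plann. Inference 104, 121--145.

\bibitem[Morris(1982)]{morris82}
Morris, C. N., 1982. Natural exponential families with quadratic variance functions. Ann. Statist. 10, 65--80.

\bibitem[Morris(1983)]{morris83}
Morris, C. N., 1983. Natural exponential families with quadratic variance functions: statistical theory. Ann. Statist. 11, 515--529.

\bibitem[Page(1987)]{page}
Page, C., 1987. Sequential design for estimating the product of parameters. Sequential Anal. 6, 351--371.

\bibitem[Perchet et al.(2016)]{perchet}
Perchet, V., Rigollet, P., Chassang, S., Snowberg, E., 2016. Batched bandit problems. Ann. Statist. 44, 660--681.

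\bibitem[Rekab and Tahir(2000)]{rekab}
Rekab, K., Tahir, M., 2000. A two-stage sequential allocation scheme for estimating the product of several means. Stochastic Anal. Appl. 18, 289--298.

\bibitem[Schwarz(1962)]{schwarz}
Schwarz, G., 1962. Asymptotic shapes of Bayes sequential testing regions. Ann. Math. Statist. 33, 224--236.

\bibitem[Shapiro(1985)]{shapiro}
Shapiro, C. P., 1985. Allocation schemes for estimating the product of positive parameters. J. Amer. Statist. Assoc. 80, 449--454.

\end{thebibliography}

\end{document}
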